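# Teamwork and the Limits of Field Comparability

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study comparisons of scientists across fields when papers are co-authored. For single-authored papers, Macé (2023) exhibits an influence measure that gives disjoint fields the same average score. This measure is also neutral, separable, independent of an author's own references, and null for uncited authors. I show that no nonzero measure has all these properties once papers may have two authors, and I determine how much comparability is lost. Suppose that teams have at most $K\ge2$ members, and that each author has $m$ papers with references that pairwise share no other author (her remaining papers may have no references). The smallest relative gap between field averages that can be guaranteed is then $\exp(-\Theta(m/K))$, uniformly in $K$ and $m$. If, in addition, uncited papers must not affect their authors' scores, the best guaranteed ratio between field averages for $m=1$ is exactly $K$. (JEL: C43, D71, D85)

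## 1 Introduction

Citation indices are often used to compare scholars from different fields. Macé (2023) proposes a minimal test for this use, Field Comparability: two fields that never interact should have the same average score. He shows that indices such as the $h$-index fail the test because they ignore who wrote the citing papers. He also offers a remedy, the *intellectual debt* measure, in which each author distributes one unit of credit among those she cites.

With single-authored papers, the remedy preserves three basic properties of citation counts. A score does not depend on unrelated fields (Separability), it does not depend on the author's own references (Reference Independence), and it is zero for an uncited author (Null Author). I call a neutral, nonzero measure with these properties *admissible*.

This article asks how far the remedy extends to teamwork. Consider three authors, each with one solo paper that has no references. Each pair of authors also has a joint paper, which may cite the third author. Normalize the average score to $1$. When exactly two joint papers make their citation, the two cited authors must share a total of $3$. Both of them sign the remaining joint paper, so neither score changes when it makes its citation too. When all three citations are made, every pair of authors therefore scores $3$, and the total is $9/2$ instead of $3$. Hence no admissible measure is field-comparable, whatever information it uses.

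One might hope that this is an accident of tiny fields, or that the discrepancy is always mild. The main result settles both questions. Let $K\ge2$ bound the size of teams, and suppose that every author has $m$ papers with references that pairwise share no other author. The smallest relative gap between field averages that an admissible measure can guarantee lies between $e^{-5m/K}$ and $e^{-m/(50K)}$. When $m\le K$, field averages can thus be forced apart by a factor of order $K/m$. When $m$ is large, exact comparability remains impossible, but a new measure approaches it at an exponential rate.

Two further results are sharper. For $m=1$, the best guaranteed ratio between field averages lies between $(K+1)/2$ and $(K+2)/2$. It is exactly $K$ if uncited papers must not affect their authors' scores. Finally, when every author has a solo paper, I characterize the collaboration structures that permit exact comparability.

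Section 2 presents the model. Section 3 contains the main result, and Section 4 the sharper ones. Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related literature

The closest work is Macé (2023), from which I take the framework and all axioms but one. He notes that the debt measure can be adapted to teams while preserving Field Comparability, and he does not examine Reference Independence in that setting. His impossibility result relies on Author Anonymity, a restriction on the information available to the measure. The bounds below make no such restriction. Bouyssou and Marchant (2016) axiomatize a related index that normalizes by citing paper rather than by citing author.

Reference Independence is a form of *impartiality* (de Clippel, Moulin and Tideman, 2008), and Null Author corresponds to the negative unanimity of Holzman and Moulin (2013). In those models each ballot belongs to one agent. Here a reference list belongs to a team, and teams overlap. Xu et al. (2018) allow overlapping authorship in peer review, but their outcome is a ranking of papers, with no total to be balanced.

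My construction borrows two ideas from impartial selection: a random division into voters and candidates (Alon et al., 2011), and the removal of ballots cast by heavily nominated agents (Cembrano et al., 2022). I carry out the removal through a variational inequality, whose skew-symmetric form is inspired by maximal lotteries (Fishburn, 1984). Cembrano et al. also prove that no impartial rule can select a nominated agent whenever someone is nominated by all others. The proof of Theorem 3 adapts their profiles, built from ordered partitions, to overlapping teams.

Alternating sums are a classical obstruction to budget balance (Walker, 1980), and exponentially small imbalances also arise for Groves mechanisms (Guo and Conitzer, 2009; Moulin, 2009). I know of no earlier bound on field comparability with co-authors.

## 2 Model

**Authors and papers.** There are finite nonempty sets of authors $\mathcal A$, of size $A$, and of papers $\mathcal P$. Each paper $p$ is signed by a nonempty *team* $T_p\subseteq\mathcal A$, and is *solo* if $|T_p|=1$. The papers signed by $a$ form the set $\mathcal P_a$.

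**Citations and references.** Each paper $q$ has a set of references $\mathcal R_q\subseteq\mathcal P$. It is *active* if $\mathcal R_q\ne\emptyset$. It *cites author* $a$ if $\mathcal R_q$ meets $\mathcal P_a$. I write $\mathcal Q_b$ for the set of active papers of $b$.

**Bibliographic databases.** A database $d$ specifies authors, papers, teams and references, subject to two conditions. There is no self-citation: $p\in\mathcal R_q$ implies $T_p\cap T_q=\emptyset$. And every author has an active paper. Let $\mathbb D_K$ be the set of databases whose teams have at most $K$ members. Macé's domain is $\mathbb D_1$. The union of two databases with no author or paper in common is written $d^1\oplus d^2$, and $d^1,d^2$ are then *disjoint fields*.

**Breadth.** The *breadth* of $b$ is the largest size of a set of active papers of $b$ in which any two papers have only $b$ as a common author. Active solo papers always count. Let $\mathbb D_{K,m}$ consist of the databases in $\mathbb D_K$ where every author has breadth at least $m$. Note that $\mathbb D_{K,1}=\mathbb D_K$.

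**Influence measures.** A measure $f$ on a domain of databases gives a score $f_a(d)\ge0$ to each author of each database in the domain. The total score is $S(d)=\sum_a f_a(d)$. The measure is *neutral* if it is invariant under renaming authors and papers, and *non-degenerate* if it is not identically zero.

**Example 1: intellectual debt.** For an active paper $q$, let
$$c(q,a)=\frac1{|\mathcal R_q|}\sum_{p\in\mathcal R_q\cap\mathcal P_a}\frac1{|T_p|},$$
so that $\sum_a c(q,a)=1$. A team version of Macé's measure is
$$f_a(d)=\sum_{b\in\mathcal A}\frac1{|\mathcal Q_b|}\sum_{q\in\mathcal Q_b}c(q,a).$$
It satisfies $S(d)=A$. But if $b$ cites $a$, any further active paper that they sign together dilutes the credit that $a$ receives from $b$.

**Example 2: leave-one-out debt.** The dilution disappears if $a$'s own papers are left out when her score is computed:
$$f_a(d)=\sum_{b:\ \mathcal Q_b\not\subseteq\mathcal P_a}\ \frac1{|\mathcal Q_b\setminus\mathcal P_a|}\sum_{q\in\mathcal Q_b\setminus\mathcal P_a}c(q,a).$$
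The total may now exceed $A$. The two examples coincide on $\mathbb D_1$.

## 3 Comparisons across fields with teams

### 3.1 Axioms

Each axiom applies when the databases involved belong to the domain of $f$. The first three are Macé's.

**Separability.** For every author $a$ of $d^1$, we have $f_a(d^1\oplus d^2)=f_a(d^1)$.

**Reference Independence.** Adding a reference to a paper signed by $a$ does not change $f_a$.

**Null Author.** If no paper cites $a$, then $f_a(d)=0$.

A measure is *admissible* if it is neutral, non-degenerate and satisfies these three axioms. The domains in the theorems below are closed under adding references that are not self-citations. Hence $f_a$ agrees on any two databases that differ only in the references of $a$'s papers: add references to both until they coincide.

The next axiom is imposed only where stated. It is satisfied by the $h$-index, by the total citation count, and by the debt measure on $\mathbb D_1$.

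**Null Paper.** Let $a$ be an author of $d$. Adding to $d$ an uncited paper signed by $a$ does not change $f_a$. The paper may have any references, and its team may include new authors.

**Disparity.** The *disparity* of $f$ is the smallest $\kappa\ge1$ such that, for every database $d=d^1\oplus d^2$,
$$\frac1{A^1}\sum_{a\in\mathcal A^1}f_a(d)\ \le\ \kappa\,\frac1{A^2}\sum_{a\in\mathcal A^2}f_a(d).$$
It is infinite if there is no such $\kappa$. **Field Comparability** means that the disparity is $1$.

### 3.2 Result and discussion

Let $\kappa(K,m)$ be the infimum of the disparities of admissible measures on $\mathbb D_{K,m}$. Then $1-1/\kappa(K,m)$ is the smallest relative gap between field averages that can be guaranteed. Example 1 shows that $\kappa(1,m)=1$.

**Theorem 1.** *Let $K\ge2$ and $m\ge1$.*

*(i) Every admissible measure on $\mathbb D_{K,m}$ has disparity at least*
$$\frac{(K+1)^{m+1}+(K-1)^{m+1}}{(K+1)^{m+1}-(K-1)^{m+1}}.$$

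*(ii) The jury measure, defined below, is admissible and satisfies Null Paper. Its disparity on $\mathbb D_{K,m}$ is at most $\big(1-e^{-m/(50K)}\big)^{-1}$.*

*Consequently,*
$$e^{-5m/K}\ \le\ 1-\frac1{\kappa(K,m)}\ \le\ e^{-m/(50K)}.$$

What matters is thus breadth relative to team size. To guarantee a relative gap of at most $\varepsilon\le1/2$, a breadth of order $K\log(1/\varepsilon)$ is both necessary and sufficient. The lower bound covers measures that use indirect citations or any rule for sharing credit among co-authors. Its proof uses only acyclic citation networks.

Part (ii) starts from a simple scheme. Set some authors aside at random, and call the others the jury. Let $b$ pay her unit to the set-aside authors cited by her papers whose co-authors are all jurors. Recipients then have no say in the outcome. However, if $b$ only ever cites one author, her unit is lost whenever that author is a juror, however large $m$ is. Heavily cited jurors must therefore be paid too. The difficulty is to identify them so that none can affect who else is identified.

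### 3.3 The jury measure

Fix an author $b$. A *link* of $b$ is a pair $i=(q,t)$, where $q$ is a paper of $b$ that cites author $t$. Its *target* is $t_i=t$, and its *signers* are $U_i=T_q\setminus\{b\}$. Note that $t_i\notin U_i\cup\{b\}$.

**Step 1.** Draw a set $Z$ that contains each author independently with probability $1/K$. A link is *retained* if $U_i\cap Z=\emptyset$.

**Step 2.** Given weights $w=(w_i)$ on the retained links, define the *load* and the *support* of each author $u$ by
$$x_u=\sum_{i:\,u\in U_i}w_i,\qquad y_u=\sum_{i:\,t_i=u}w_i.$$
Let $\Omega$ be the set of nonnegative weights for which every load is at most $1$, and put
$$G_i(w)=w_i-1+\sum_{u\in U_i}y_u-x_{t_i}.$$
Select the unique $w\in\Omega$ (Lemma 2) such that
$$\langle G(w),v-w\rangle\ge0\quad\text{for all }v\in\Omega.\tag{1}$$

**Step 3.** Let $W=\{u:y_u\ge2\}$. If $W\neq\emptyset$, its members share $b$'s unit equally. Otherwise, the unit is shared equally by the members of $Z$ who are targets of retained links. If there are none, the unit is lost.

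The score $f_a(d)$ is the expected payment to $a$, summed over all $b$. The measure depends on $K$ but not on $m$.

One can read $G_i$ as the marginal cost of weighting link $i$. The term $\sum_{u\in U_i}y_u$ silences well-supported signers, so that members of $W$ cannot affect $W$. The term $-x_{t_i}$ makes the interaction between links skew-symmetric, which gives uniqueness.

## 4 Sharp bounds and exact comparability

I now remove the breadth requirement. The domain is then Macé's own, with teams allowed.

**Theorem 2.** *Let $K\ge2$.*

*(i) We have $\dfrac{K+1}2\le\kappa(K,1)\le\dfrac{K+2}2$.*

*(ii) Among admissible measures on $\mathbb D_K$ that satisfy Null Paper, the smallest disparity is exactly $K$. It is attained by the leave-one-out debt measure.*

The proof also shows that the average leave-one-out score in a field lies between $1$ and the field's mean team size. This mean is taken over each author's active papers, and then over authors.

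The last result locates the boundary of exact comparability. A *cluster* is a connected component of the co-authorship graph, together with its papers and their teams, references being ignored. An author is *nested* if her teams are totally ordered by inclusion. For a class $\mathcal H$ of clusters, let $\mathbb D(\mathcal H)$ be the set of databases whose clusters all belong to $\mathcal H$.

**Theorem 3.** *Let $\mathcal H$ be a nonempty class of clusters, closed under renaming, in which every author has at least one solo paper. An admissible and field-comparable measure on $\mathbb D(\mathcal H)$ exists if and only if every cluster in $\mathcal H$ contains a nested author.*

With single-authored papers every author is nested, which explains Macé's positive result. With teams of at most two, the condition says that each cluster contains someone with at most one co-author. The measure that establishes possibility lets the nested authors spend the debt of their entire cluster, so it is of theoretical interest only.

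## 5 Concluding Remarks

**Papers without references.** As in Macé's model, some papers may be inactive. This happens in practice when all of a paper's references are self-citations that have been erased, or fall outside the database (see Waltman et al., 2013, on the latter). Theorems 1(i), 2(i) and 3 rely on this feature. If all papers were required to be active, Example 1 would be admissible and field-comparable. It would still penalize authors for publishing uncited papers, and this cannot be repaired: the proof of Theorem 2(ii) uses only active papers, so the factor $K$ persists under Null Paper.

**Going forward.** Theorem 1 determines the exponent only up to an absolute constant, and its upper bound is weak for realistic breadths. Theorem 2(i) leaves a gap of $1/2$. The measures constructed here also use direct citations only. I leave open whether the same rates can be reached while rewarding indirect influence.

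## 6 Appendix

### 6.1 Proof of Theorem 1

The first lemma holds on $\mathbb D_{K,m}$ and on $\mathbb D(\mathcal H)$. It is an approximate form of Proposition 2 in Macé (2023).

**Lemma 1.** *An admissible measure has disparity at most $\kappa<\infty$ if and only if there is $\lambda>0$ such that $\lambda A\le S(d)\le\kappa\lambda A$ for all $d$.*

*Proof.* Suppose the disparity is at most $\kappa$. Any two databases $d,d'$ can be renamed so as to be disjoint. Separability, applied to $d\oplus d'$, then gives $S(d)/A\le\kappa S(d')/A'$. Take $\lambda=\inf_{d'}S(d')/A'$, which is positive by non-degeneracy. The converse follows from Separability, since each field of a database in the domain is itself in the domain. ∎

**Proof of (i).** Let $f$ be admissible with finite disparity $\kappa$. Take $m+1$ disjoint groups of $K$ authors. Each author $j$ has a solo paper $p_j$ without references. For each group $L$, each $j\in L$ and each $b\notin L$, there is a paper $q_{j,b}$ with team $(L\setminus\{j\})\cup\{b\}$.

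Call a set $J$ of authors a *selection* if, for every group $L$, the set $J\cap L$ is either a singleton or all of $L$. Let $r(J)$ be the number of groups contained in $J$. In the database $d_J$, the paper $q_{j,b}$ cites $p_j$ if $j\in J$, and is inactive otherwise.

Each author $b$ has an active paper with members of each of the $m$ other groups, and papers with different groups share only $b$. Hence $d_J\in\mathbb D_{K,m}$.

Fix an author $j$, in group $L$. If $j\notin J$, then $f_j(d_J)=0$ by Null Author. The selections containing $j$ come in pairs $J$ and $J\cup L$, where $J\cap L=\{j\}$. The two databases of a pair differ only in the references of the papers $q_{k,b}$ with $k\in L\setminus\{j\}$, all of which $j$ signs. So $f_j(d_J)=f_j(d_{J\cup L})$, while $r(J\cup L)=r(J)+1$. Thus $\sum_J(-1)^{r(J)}f_j(d_J)=0$. Summing over $j$ gives
$$\sum_{J:\ r(J)\text{ even}}S(d_J)=\sum_{J:\ r(J)\text{ odd}}S(d_J).$$
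These sums have $N_+$ and $N_-$ terms respectively, where $N_\pm=\frac12\big((K+1)^{m+1}\pm(K-1)^{m+1}\big)$. Lemma 1 yields $N_+\le\kappa N_-$. ∎

For part (ii), fix an author $b$. For retained links $i,k$, let
$$\Gamma_{ik}=\mathbf 1[t_k\in U_i]-\mathbf 1[t_i\in U_k].$$
Then $G(w)=w-\mathbf 1+\Gamma w$, and $\Gamma$ is skew-symmetric.

**Lemma 2.** *Condition (1) has a unique solution in $\Omega$.*

*Proof.* This is the standard contraction argument. The set $\Omega$ is nonempty, closed and convex. For $\eta>0$, the solutions are the fixed points of $w\mapsto\operatorname{proj}_\Omega(w-\eta G(w))$. The projection is nonexpansive, and skew-symmetry gives
$$\|(1-\eta)z-\eta\Gamma z\|^2=(1-\eta)^2\|z\|^2+\eta^2\|\Gamma z\|^2.$$
The map is therefore a contraction for small $\eta$. ∎

**Lemma 3.** *Suppose $a\in W$. If the retained links with $a\in U_i$ are replaced by any other finite family of links with $a\in U_i$, then $W$ does not change.*

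*Proof.* Let $w$ solve the original problem. Since $y_a\ge2$ and all loads are at most $1$,
$$G_i(w)\ge w_i\quad\text{whenever }a\in U_i.\tag{2}$$
For such a link, apply (1) to the vector $v$ obtained from $w$ by setting coordinate $i$ to zero. This gives $w_iG_i(w)\le0$, so $w_i=0$.

In the new problem, with operator $G'$, let $w'$ equal $w$ on the links not signed by $a$, and zero on the others. Loads and supports are unchanged. So $w'$ is feasible, $G'_i(w')=G_i(w)$ on links not signed by $a$, and $G'_i(w')\ge0$ on links signed by $a$, as in (2).

Let $v'$ be feasible in the new problem. Let $v\in\Omega$ equal $v'$ on the links not signed by $a$, and zero elsewhere. Then
$$\langle G'(w'),v'-w'\rangle=\langle G(w),v-w\rangle+\sum_{i:\,a\in U_i}G'_i(w')\,v'_i\ge0.$$
By Lemma 2, $w'$ is the new solution. It has the same supports as $w$. ∎

Suppose now that $b$ has breadth at least $m$. Choose $m$ active papers that pairwise share only $b$, and mark one link from each. The marked links have pairwise disjoint sets of signers. Let $\nu(Z)$ be the number of marked links that are retained.

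**Lemma 4.** *If $W=\emptyset$, then any set $H$ of authors that meets $U_i\cup\{t_i\}$ for every retained link $i$ satisfies $|H|\ge\nu(Z)/9$.*

*Proof.* Put $M=\sum_iw_i=\sum_uy_u$. Let $v$ be the indicator vector of the retained marked links. Their sets of signers are disjoint, so $v\in\Omega$ and $\langle\Gamma w,v\rangle\le\sum_uy_u=M$. Also $\langle w,v\rangle\le M$ and $\langle\Gamma w,w\rangle=0$. By (1),
$$0\le\langle w,v\rangle-\nu(Z)+\langle\Gamma w,v\rangle-\|w\|^2+M\le3M-\nu(Z).$$
On the other hand, every support is less than $2$, so $M\le\sum_{u\in H}(x_u+y_u)\le3|H|$. ∎

**Lemma 5.** *The unit of $b$ is lost with probability at most $e^{-m/(50K)}$.*

*Proof.* Write $\theta=1-1/K$. Call a set $B$ of authors *closed* if every link of $b$ with $t_i\in B$ has $U_i\cap B\ne\emptyset$. The empty set is closed, and so is any union of closed sets. Every set $Z$ thus has a largest closed subset, denoted by $\operatorname{core}(Z)$. The idea is that each outcome for which the unit is lost is the core of many other outcomes.

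Let $B$ be a value of $Z$ for which the unit is lost. By Step 3, $B$ is closed and $W=\emptyset$ at $B$. Put $s=\lceil\nu(B)/9\rceil$. Call a sequence $u_1,\dots,u_k$ of distinct authors outside $B$ *free* if each $u_j$ is the target of a link with no signer in $B\cup\{u_1,\dots,u_{j-1}\}$.

*Counting free sequences.* Take a free sequence of length $k<s$, with set of elements $Y$. Let $N$ be the set of authors who can be appended to it. A link retained at $B$ has no signer in $B$, and its target is outside $B$ because $B$ is closed. If its signers and its target also avoid $Y$, its target belongs to $N$. So Lemma 4 applies to $H=Y\cup N$, and $|N|\ge s-k$.

For $k\le s$, there are therefore at least $s(s-1)\cdots(s-k+1)$ free sequences of length $k$. They give at least $\binom sk$ distinct sets $Y$.

*Recovering $B$.* Each such $Y$ satisfies $\operatorname{core}(B\cup Y)=B$. Indeed, suppose that a closed set $C\subseteq B\cup Y$ meets $Y$, and let $u_j$ be the last element of the sequence that lies in $C$. The link witnessing $u_j$ has no signer in $B\cup\{u_1,\dots,u_{j-1}\}$, and its target $u_j$ is not a signer either. It thus has no signer in $C$, a contradiction.

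*Summing.* Since $\Pr(Z=B\cup Y)=(K-1)^{-|Y|}\Pr(Z=B)$, we get
$$\Pr(\operatorname{core}(Z)=B)\ \ge\ \Pr(Z=B)\sum_{k=0}^s\binom sk(K-1)^{-k}\ =\ \theta^{-s}\Pr(Z=B).$$
The events on the left are disjoint as $B$ varies. Hence $\mathbb E\big[\mathbf 1_{\rm lost}\,\theta^{-\nu(Z)/9}\big]\le1$, and the Cauchy–Schwarz inequality gives
$$\Pr(\text{lost})^2\le\mathbb E\big[\theta^{\nu(Z)/9}\big].$$
The marked links are retained independently, each with probability at least $\theta^{K-1}\ge1/e$. Moreover $\theta^{1/9}\le1-1/(9K)$. Therefore
$$\Pr(\text{lost})^2\le\Big(1-\frac1{9eK}\Big)^m\le e^{-m/(9eK)}.$$
The lemma follows because $18e<50$. ∎

**Proof of (ii).** The measure is neutral because the solution of (1) is unique. The expected payments of $b$ depend only on her links and go only to their targets. This gives Separability and Null Author.

Now add a reference to a paper of $a$, or add an uncited paper signed by $a$. Author $a$ receives nothing from herself or from a new co-author, since neither cites her. For any other $b$, only links with $a\in U_i$ change. Use the same draw of $Z$ before and after.

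- If $a\in Z$, the retained links are the same, and so are the payments.
- If $a\notin Z$, she is paid only when she belongs to $W$. If she does so in either database, Lemma 3 shows that $W$ is the same in both.

This proves Reference Independence and Null Paper.

By Lemma 5, $(1-e^{-m/(50K)})A\le S(d)\le A$ on $\mathbb D_{K,m}$. The measure is thus non-degenerate, and Lemma 1 bounds its disparity.

It remains to derive the last display of the theorem. Put $\rho=\big(\frac{K-1}{K+1}\big)^{m+1}$. Part (i) gives $1-1/\kappa(K,m)\ge2\rho/(1+\rho)\ge\rho$. Since $m+1\le2m$ and $K\ln\frac{K+1}{K-1}\le2\ln3$ for $K\ge2$, we have $\rho\ge e^{-5m/K}$. The other inequality restates (ii). ∎

### 6.2 Proof of Theorem 2

**Lower bound in (i).** Let $f$ be admissible with finite disparity $\kappa$, and take $\lambda$ from Lemma 1. Consider $A=K+1$ authors. For each $a$, there is an inactive solo paper $p_a$ of $a$, and a paper $q_a$ signed by everyone except $a$. For a set $J$ of at least two authors, let $d_J$ be the database in which $q_a$ cites $p_a$ if $a\in J$ and is inactive otherwise. Every author has an active paper, so $d_J\in\mathbb D_K$.

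By Null Author and Reference Independence, $S(d_J)=\sum_{a\in J}f_a(d_{\mathcal A})$. Any two scores in $d_{\mathcal A}$ therefore sum to at least $\lambda A$. Averaging over pairs gives $\kappa\lambda A\ge S(d_{\mathcal A})\ge\frac{K+1}2\lambda A$.

**Upper bound in (i).** Consider a cluster with set of authors $C$. Let $N$ be the set of authors cited by its papers, and let $s=|N|\ge1$. For $a\in N$, let $s_a$ be the number of authors cited by the papers of the cluster that $a$ does not sign. The cluster pays each $a\in N$ the amount $|C|/z_a$, where $z_a=\max(2,s_a)$ if $a\in C$, and $z_a=s_a=s$ otherwise. Scores are the sums of these payments over clusters.

Neither the condition $a\in N$ nor the number $s_a$ depends on $a$'s references, so Reference Independence holds. The other requirements of admissibility are immediate.

If $s=1$, the cited author is outside $C$, as her own active paper would otherwise add a second member to $N$. The cluster then pays exactly $|C|$.

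If $s\ge2$, then $2\le z_a\le s$, so that
$$\frac1s\le\frac1{z_a}=\frac1s+\frac{s-z_a}{sz_a}\le\frac1s+\frac{s-s_a}{2s}.$$
For each $t\in N$, fix a paper of the cluster that cites $t$. Author $t$ is counted in $s_a$ unless $a$ is one of the at most $K$ authors of that paper. Hence $\sum_{a\in N}(s-s_a)\le Ks$. The cluster thus pays between $|C|$ and $(1+K/2)|C|$, and Lemma 1 applies.

**Lower bound in (ii).** Let $f$ be admissible, satisfy Null Paper, and have finite disparity $\kappa$. Let $d_0$ have $K$ authors, called leaders. Leader $j$ has one solo paper $p_j$, which cites $p_{j+1}$ (indices modulo $K$).

Take $n$ newcomers. Form $d_j$ from $d_0$ by adding, for each newcomer, a paper that cites $p_j$ and is signed by this newcomer and all leaders except $j$. Form $d_*$ by adding all $Kn$ of these papers.

Newcomers are uncited and score zero. Adding papers one at a time, Null Paper gives $f_k(d_j)=f_k(d_0)$ for leaders $k\ne j$, and $f_j(d_*)=f_j(d_j)$. Therefore
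$$\sum_{j=1}^KS(d_j)=S(d_*)+(K-1)S(d_0).$$
By Lemma 1, $K(n+K)\le\kappa(n+K^2)$. Letting $n\to\infty$ gives $\kappa\ge K$.

**Upper bound in (ii).** The leave-one-out score of $a$ ignores the references of her papers, and it ignores her uncited papers altogether. It thus satisfies Reference Independence and Null Paper. The other requirements are immediate.

Fix $b$, who pays nothing to herself. For $a\ne b$, let $z_a\in[0,1]$ be the term of $b$ in $f_a$, taken to be zero if $\mathcal Q_b\subseteq\mathcal P_a$. Put
$$\alpha_a=\frac1{|\mathcal Q_b|}\sum_{q\in\mathcal Q_b}c(q,a),\qquad\beta_a=\frac{|\mathcal Q_b\cap\mathcal P_a|}{|\mathcal Q_b|}.$$
As there is no self-citation, $(1-\beta_a)z_a=\alpha_a$. Hence $\alpha_a\le z_a\le\alpha_a+\beta_a$. Summing over $a\ne b$,
$$1\le\sum_{a\ne b}z_a\le1+\sum_{a\ne b}\beta_a=\frac1{|\mathcal Q_b|}\sum_{q\in\mathcal Q_b}|T_q|\le K.$$
So $A\le S(d)\le KA$, and Lemma 1 concludes. ∎

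### 6.3 Proof of Theorem 3

**Sufficiency.** Give each cluster as many units as it has authors, and divide them equally among its nested authors. A nested author $b$ selects her smallest team that has an active paper. She divides her endowment equally among the authors cited by the papers with exactly that team.

Fix $a$. The teams of $b$ that omit $a$ form an initial segment of her chain of teams. If one of them has an active paper, the payment from $b$ to $a$ is determined by papers that $a$ does not sign. If none does, the selected team contains $a$, who then receives nothing from $b$. This proves Reference Independence. The other requirements are immediate, and $S(d)=A$.

**Necessity.** Suppose that $f$ is admissible and field-comparable, and that some cluster in $\mathcal H$ has no nested author. All databases below consist of this cluster alone. By Lemma 1, they have the same positive total score.

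*Step 1: choosing teams.* Choose an inclusion-minimal family $\mathcal F$ of teams such that every author belongs to two incomparable members of $\mathcal F$. Let $\mathcal L$ be the set of minimal members of $\mathcal F$. I claim that
$$\text{for each author $a$ and each $L\in\mathcal L$, some $T\in\mathcal F$ has $a\in T$ and $L\not\subseteq T$.}\tag{3}$$
Otherwise, two incomparable members of $\mathcal F$ containing $a$ would both contain $L$, necessarily strictly. Every author in $L$ would belong to both. Then $L$ could be removed from $\mathcal F$, contrary to minimality.

For each $T\in\mathcal F$, fix a paper $q_T$ with team $T$, and some $o(T)\in\mathcal L$ with $o(T)\subseteq T$. For each author $a$, fix a solo paper $p_a$.

*Step 2: the databases.* For a weak order $\succeq$ on $\mathcal L$, define $d_\succeq$ as follows. The paper $q_T$ cites $p_a$ if $a\notin T$ and $a$ belongs to some $L\succeq o(T)$. There are no other citations. Applying (3) to a top-ranked $L$ shows that every author has an active paper, so $d_\succeq$ is a database.

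Let $\sigma(\succeq)=(-1)^k$, where $k$ is the number of indifference classes. If $n_k$ counts the weak orders with $k$ classes, then $x^{|\mathcal L|}=\sum_kn_k\binom xk$ as polynomials. Setting $x=-1$ gives $\sum_\succeq\sigma(\succeq)=(-1)^{|\mathcal L|}$. Hence
$$\sum_\succeq\sigma(\succeq)\,S(d_\succeq)\ne0.\tag{4}$$

*Step 3: cancellation.* Fix an author $a$ and a numbering of $\mathcal L$. Given $\succeq$, let $L^*$ be the first member of $\mathcal L$ that contains $a$ and is ranked weakly above some member not containing $a$. If there is none, then $a$ is uncited and scores zero, because $a\notin T$ implies $a\notin o(T)$.

Otherwise, modify $\succeq$ as follows. If $L^*$ is alone in its class, merge it into the class just below, which exists by the definition of $L^*$. If it is not alone, give it a class of its own just above the rest of its class.

This operation reverses $\sigma$. For every $L'\ne L^*$, it preserves the set $\{L:L\succeq L'\}$. It therefore preserves the choice of $L^*$, and is an involution. It changes the references only of papers $q_T$ with $o(T)=L^*$, all of which $a$ signs. By Reference Independence, it preserves $f_a$.

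Thus $\sum_\succeq\sigma(\succeq)f_a(d_\succeq)=0$ for every $a$. Summing over $a$ contradicts (4). ∎
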